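\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\gN}{\mathcal{N}}
\newcommand{\gF}{\mathcal{F}}
\newcommand{\gG}{\mathcal{G}}
\newcommand{\gM}{\mathcal{M}}
\newcommand{\dist}{\mathsf{d}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\MF}{M_{\rm F}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Mixing-Aware Score-Repellent Monte Carlo:\\ The Exactly Optimal Weight Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
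\maketitle

\begin{abstract}
Geometry-Aware Score-Repellent Monte Carlo (GA-SRMC) runs an MCMC kernel on the surrogate $\pi(x)\exp(-\alpha\,\theta_n^\top Ms(x))$, where $s=\nabla\log\pi$ and $\theta_n$ averages past scores. Hu, Chen and Eun proved that, under a trace constraint, the inverse Fisher matrix minimizes an \emph{upper bound} on the worst-direction limiting variance of $\theta_n$. We minimize that variance itself. For every $\alpha>0$, the unique minimizer $M_\star$ is given by water-filling on the autocorrelation times of the score. It is strictly better than the inverse Fisher matrix unless these times all coincide, and the gain can approach the dimension $d$, which is the largest possible. We also find the minimizer of every Schatten norm. Next, we show that any slowly adapting sampler, whatever its memory and surrogate targets, is matched by a fixed weight matrix in both covariance and Kullback--Leibler distortion of the target. In particular, no such sampler beats $M_\star$ without distorting the target more. Finally, an online algorithm learns $M_\star$ and attains its central limit theorem, with no stability assumption on the learned matrices.
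\end{abstract}

\section{Introduction}

The accuracy of Markov chain Monte Carlo (MCMC) is limited by the directions in which the chain moves slowly. One remedy is to precondition the proposal, for instance by the inverse Fisher matrix \cite{titsias}. Another is to let the past of the trajectory push the chain away from regions that it has oversampled. Self-repellent walks and history-driven targets do this with visit counts \cite{doshi,hdt,ding}. Score-Repellent Monte Carlo (SRMC) \cite{srmc} carries the idea to $\R^d$ by remembering only a running average $\theta_n$ of the score $s=\nabla\log\pi$.

The closest work to ours is GA-SRMC, due to Hu, Chen and Eun \cite{ga}, whose surrogate target is
\begin{equation}\label{eq:surrogate}
\pi_\theta^{(M)}(x)\propto\pi(x)\exp\bigl(-\alpha\,\theta^\top Ms(x)\bigr),\qquad M=M^\top\succ0 .
\end{equation}
Let $S=\Cov_\pi(s,s)$, let $U$ be the long-run covariance of the score under the base kernel, and let $\Sigma_M$ be the covariance in the central limit theorem (CLT) for $\theta_n$. Their main result \cite[Theorem~3.1]{ga} bounds the worst-direction variance by
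\begin{equation}\label{eq:old}
c(M)\triangleq\lambda_{\max}\bigl(S^{-1/2}\Sigma_MS^{-1/2}\bigr)\le\frac{\lambda_{\max}(US^{-1})}{2\{\beta+\alpha\lambda_{\min}(SM)\}},
\end{equation}
where $\beta\in\{1/2,1\}$ depends on the step size. It then shows that $\MF\triangleq(\tau/d)S^{-1}$ minimizes the right-hand side subject to $\tr(SM)=\tau$. To our knowledge, this is the strongest available result on the choice of $M$.

The bound treats every direction as if it mixed as slowly as the worst one. Its minimizer therefore ignores the base kernel and spends as much repulsion on fast directions as on slow ones. An example in \cite[Appendix~C.1]{ga} shows that $c(\MF)$ can even exceed $c(I_d)$. This leaves two questions: \emph{which matrix minimizes the actual variance, and can a more elaborate use of history do better than any matrix?}

Both answers depend on $R\triangleq S^{-1/2}US^{-1/2}$, whose eigenvalues are the integrated autocorrelation times of the whitened score along its principal directions. We make three contributions.

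\begin{enumerate}[leftmargin=1.5em]
\item We give the unique minimizer $M_\star$ of $c(M)$ under the same trace constraint, for every $\alpha>0$ (Theorem~\ref{thm:main}). Once $\alpha$ passes an explicit threshold, the \emph{largest} autocorrelation time in the optimized bound \eqref{eq:old} is replaced by the \emph{average} one. The same matrix minimizes the worst excess standard error of the Monte Carlo estimator. Theorem~\ref{thm:norms} treats other norms.
\item We determine the exact trade-off between covariance and distortion of the target over all slowly adapting samplers, including those with nonlinear feedback, other features or unbounded memory (Theorem~\ref{thm:universal}). Fixed weight matrices achieve the whole trade-off, and $M_\star$ remains minimax in this larger class.
\item We learn $M_\star$ from the scores already computed along the chain, with no loss in the CLT (Theorem~\ref{thm:online}).
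\end{enumerate}

Several of our tools come from other fields. The form of $M_\star$ resembles reverse water-filling in rate-distortion theory \cite{cover}. Trace identities and eigenvalue bounds for Lyapunov equations are classical \cite{kwon}, as is the idea of choosing a covariance first and solving for the gain \cite{hotz}. For linear diffusions, Chen, Georgiou and Pavon \cite{cgp} characterize the minimum-power feedback that maintains a given covariance, and the quadratic functional in our lower bound is their dual functional. Our task is to prove that it also constrains adaptive MCMC. For this we combine the Gibbs variational principle with perturbed test functions \cite{kushner} and the Poisson-equation decomposition \cite{bmp,am}.

\section{GA-SRMC and Its Limiting Covariance for Fixed \texorpdfstring{$M$}{M}}\label{sec:fixed}

\textbf{Notation.}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_p$ for the Schatten $p$-norm and $\|\cdot\|=\|\cdot\|_\infty$ for the operator norm. The notation $A\succeq0$ includes symmetry. Scalar functions act on symmetric matrices through their eigenvalues; examples are the positive part $A_+$ and $\min\{c,A\}$. We put $\nu(h)=\int h\,d\nu$. For a stationary chain $(Y_j)$ with the base kernel $K$ and law $\pi$, the long-run covariance of two functions is
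\[
U_{hh'}\triangleq\lim_{n\to\infty}\frac1n\Cov\Bigl(\sum_{j\le n}h(Y_j),\sum_{j\le n}h'(Y_j)\Bigr),\qquad U\triangleq U_{ss}.
\]

\textbf{The recursion.}
Let $\pi_\eta\propto\pi e^{-\eta^\top s}$, and let $K_\eta$ be a kernel with invariant law $\pi_\eta$, where $K_0=K$. For a test function $f:\R^d\to\R^m$ with mean $\mu=\pi(f)$, the sampler iterates
\begin{equation}\label{eq:rec}
\begin{gathered}
X_{n+1}\sim K_{\eta_n}(X_n,\cdot),\\
\theta_{n+1}=\theta_n+\gamma_{n+1}(s(X_{n+1})-\theta_n),\qquad
\mu_{n+1}=\mu_n+\gamma_{n+1}(f(X_{n+1})-\mu_n)
\end{gathered}
\end{equation}
from a deterministic initial state. Here $\gamma_n=(n+1)^{-\rho}$ with $\rho\in(1/2,1]$. We set $\beta=1/2$ if $\rho=1$ and $\beta=1$ otherwise. GA-SRMC is the choice $\eta_n=\alpha M\theta_n$, and throughout $\alpha>0$.

\textbf{The limiting covariance.}
Put $C=\Cov_\pi(f,s)$. For $M\succ0$ and under the assumptions made there, \cite[Proposition~2.2]{ga} states that $\gamma_n^{-1/2}(\theta_n,\mu_n-\mu)$ converges in law to $\gN(0,\Sigma_\vartheta^{(M)})$, where
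\begin{equation}\label{eq:joint}
\mathcal D\,\Sigma_\vartheta^{(M)}+\Sigma_\vartheta^{(M)}\mathcal D^\top=\begin{bmatrix}U&U_{sf}\\U_{fs}&U_{ff}\end{bmatrix},\qquad
\mathcal D=\begin{bmatrix}\beta I+\alpha SM&0\\\alpha CM&\beta I\end{bmatrix}.
\end{equation}
This equation defines $\Sigma_\vartheta^{(M)}$ for every $M\succeq0$. We denote its diagonal blocks by $\Sigma_M$ and $\Sigma_{\mu\mu}^{(M)}$, and set
\[
B_M=\alpha S^{1/2}MS^{1/2},\quad L_M=\beta I+B_M,\quad\Gamma_M=S^{-1/2}\Sigma_MS^{-1/2},\quad g=f-\mu-CS^{-1}s .
\]
In the coordinates
\begin{equation}\label{eq:w}
w_n=\bigl(S^{-1/2}\theta_n,\ \mu_n-\mu-CS^{-1}\theta_n\bigr),
\end{equation}
the matrix $\mathcal D$ becomes $\diag(L_M,\beta I)$ and the noise becomes $(S^{-1/2}s,g)$. The limiting covariance in these coordinates is therefore
\begin{equation}\label{eq:white}
\begin{bmatrix}\Gamma_M&\Xi\\\Xi^\top&U_{gg}/(2\beta)\end{bmatrix},\qquad
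L_M\Gamma_M+\Gamma_ML_M=R,\qquad\Xi=(L_M+\beta I)^{-1}S^{-1/2}U_{sg}.
\end{equation}

\textbf{Assumptions.}
Theorems~\ref{thm:main} and~\ref{thm:norms} concern the solution of \eqref{eq:joint}, so they apply whenever this CLT holds. Our probabilistic results use the following conditions.

\begin{assumption}[Target]\label{ass:target}
The density $\pi$ is positive and differentiable on $\R^d$, and $s$ is $\Lambda$-Lipschitz.
\end{assumption}

This implies that every $\pi_\eta$ is well defined, that $\pi(s)=0$ and that $S\succ0$ (Appendix~\ref{app:prelim}). We state the kernel condition for a general family, because competing samplers will be allowed other surrogates. Let $(\mathsf A,\dist)$ be a bounded separable metric space with a distinguished point $o$. Let $(K_a)_{a\in\mathsf A}$ be jointly measurable kernels with invariant laws $\nu_a$, where $K_o=K$ and $\nu_o=\pi$. For a function $V:\R^d\to[1,\infty)$, put $[h]_\epsilon=\sup_x|h(x)|/V(x)^\epsilon$, and let $\gG$ be the class of measurable $h$ with $[h]_\epsilon<\infty$ for all $\epsilon>0$.

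\begin{assumption}[Kernel family]\label{ass:kernel}
There are $V$, $\lambda\in(0,1)$ and finite constants $b,b_\epsilon$ such that $s,f\in\gG$ and, for all $a,a'\in\mathsf A$ and all $h$:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $K_aV\le\lambda V+b$, and $[K_a^jh-\nu_a(h)]_1\le b\lambda^j[h]_1$ for $j\ge0$;
\item $[(K_a-K_{a'})h]_{2\epsilon}\le b_\epsilon\,\dist(a,a')\,[h]_\epsilon$ for $0<\epsilon\le1/2$.
\end{enumerate}
\end{assumption}

These are ergodicity and Lipschitz conditions of the kind used in \cite{am}. We assume throughout that they hold for $(K_\eta)$ on \emph{one} ball $\{|\eta|\le\varrho\}$, of any radius $\varrho>0$. Lemma~\ref{lem:verify} checks them for random-walk Metropolis on a class of targets that includes Gaussians and logistic-regression posteriors with Gaussian priors. To stay in the ball, we clip the tilt:
\begin{equation}\label{eq:clip}
\eta_n=\text{the Euclidean projection of }\alpha M_n\theta_n\text{ onto }\{|\eta|\le\varrho\gamma_n^{1/3}\}.
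\end{equation}

\begin{proposition}[CLT and distortion for fixed $M$]\label{prop:clt}
Run \eqref{eq:rec} and \eqref{eq:clip} with $M_n=M\succeq0$. Almost surely, the clipping acts only finitely often and $(\theta_n,\mu_n)\to(0,\mu)$. Moreover, $\gamma_n^{-1/2}(\theta_n,\mu_n-\mu)$ converges in law and with all moments to $\gN(0,\Sigma_\vartheta^{(M)})$, and
\begin{equation}\label{eq:distortion}
\gamma_n^{-1}\,\E\,\KL(\pi_{\eta_n}\|\pi)\longrightarrow\Delta(M)\triangleq\tfrac12\tr(B_M^2\Gamma_M).
\end{equation}
\end{proposition}

The covariance is the one found in \cite{srmc,ga}. We need this version because the optimal matrix can be singular, and because \eqref{eq:distortion} lets us compare GA-SRMC with samplers that have no weight matrix.

\section{Choosing and Learning the Minimax Weight Matrix \texorpdfstring{$M_\star$}{M*}}\label{sec:opt}

\textbf{The exact minimizer.}
Fix $\tau>0$, and let
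\[
\gM=\{M\succeq0:\tr(SM)=\tau\},\qquad T=d\beta+\alpha\tau .
\]
Thus $T=\tr L_M$ is the total damping available to any $M\in\gM$. Let $r_1\ge\dots\ge r_d$ be the eigenvalues of $R$, with orthonormal eigenvectors $v_1,\dots,v_d$. Since $L_{\MF}=(T/d)I$, the inverse Fisher matrix gives $c(\MF)=dr_1/(2T)$, which is also the smallest value of the bound \eqref{eq:old}.

\begin{theorem}[Water-filling matrix]\label{thm:main}
Let $S\succ0$ and $U\ne0$. Define $c_\star>0$ and $M_\star\in\gM$ by
\begin{equation}\label{eq:mstar}
\sum_{i=1}^d\Bigl(\frac{r_i}{2c_\star}-\beta\Bigr)_+=\alpha\tau,\qquad
M_\star=\frac1\alpha\,S^{-1/2}\Bigl(\frac{R}{2c_\star}-\beta I\Bigr)_+S^{-1/2}.
\end{equation}
\begin{enumerate}[label=(\roman*)]
\item Every $M\in\gM$ satisfies $c(M)\ge c_\star$, with equality if and only if $M=M_\star$. At the optimum, $\Gamma_{M_\star}=\min\{c_\star,R/(2\beta)\}$.
\item The gain over the inverse Fisher matrix satisfies
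\begin{equation}\label{eq:gain}
1\le\frac{c(\MF)}{c_\star}\le\frac{d\,r_1}{\tr R}\le d .
\end{equation}
The first inequality is strict unless $U$ is a multiple of $S$. If $Tr_d\ge\beta\tr R$, the second is an equality and
\begin{equation}\label{eq:closed}
\Sigma_{M_\star}=\frac{\tr(US^{-1})/d}{2(\beta+\alpha\tau/d)}\,S .
\end{equation}
\item For each $f$, $\Sigma_{\mu\mu}^{(M_\star)}=U_{gg}/(2\beta)+O(\alpha^{-1})$ as $\alpha\to\infty$. For every $\alpha$ and $M\in\gM$,
\begin{equation}\label{eq:estimator}
\sup_f\Bigl\{\bigl(\Sigma_{\mu\mu}^{(M)}\bigr)^{1/2}-\bigl(U_{gg}/(2\beta)\bigr)^{1/2}\Bigr\}=c(M)^{1/2},
\end{equation}
where $f$ ranges over the scalar test functions covered by the CLT with $\Var_\pi(f)\le1$. Hence $M_\star$ uniquely minimizes the worst excess of the estimator's standard error over its residual level $(U_{gg}/(2\beta))^{1/2}$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. Without repulsion, direction $v_i$ has variance $r_i/(2\beta)$. The optimum lowers the largest of these variances to a common level and leaves the others alone. If $Tr_d>\beta\tr R$, then $M_\star\succ0$, so it lies in the class considered in \cite{ga}. Otherwise $M_\star$ is singular, and by continuity $c_\star$ is the infimum over that class. Section~\ref{sec:examples} shows that the factor $d$ in \eqref{eq:gain} is sharp.

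From now on we assume $U\succ0$. This is automatic when $K$ is reversible. Indeed, geometric ergodicity then confines its spectrum on centered functions to some $[-\lambda',\lambda']$ with $\lambda'<1$ \cite{rr}, so that $U\succeq\frac{1-\lambda'}{1+\lambda'}S$.

\textbf{Other measures of error.}
The next result covers average variance and other choices of units.

\begin{theorem}[Other norms]\label{thm:norms}
Let $p\in[1,\infty]$ and $q=p/(p+1)$, with $q=1$ when $p=\infty$.
\begin{enumerate}[label=(\roman*)]
\item For $M\in\gM$, let $l_1\ge\dots\ge l_d$ be the eigenvalues of $L_M$. Replacing $L_M$ by $\sum_il_iv_iv_i^\top$ increases no unitarily invariant norm of $\Gamma_M$. The unique minimizer of $\|\Gamma_M\|_p$ over $\gM$ has $L_M=\max\{\beta,tR^q\}$, where $t>0$ is fixed by $\tr L_M=T$.
\item Let $G\succ0$ and $R_G=G^{-1/2}UG^{-1/2}$. Every $M\in\gM$ satisfies
\begin{equation}\label{eq:weighted}
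\bigl\|G^{-1/2}\Sigma_MG^{-1/2}\bigr\|_p\ge\frac{(\tr R_G^q)^{1/q}}{2T}.
\end{equation}
If $T\lambda_{\min}(R_G)^q\ge\beta\tr R_G^q$, equality holds at the matrix $M\in\gM$ that solves
\[
\alpha(SM\Sigma+\Sigma MS)=U-2\beta\Sigma,\qquad\Sigma=\frac{\tr R_G^q}{2T}\,G^{1/2}R_G^{1-q}G^{1/2}.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:norms}. No commutation between $S$, $U$ and $G$ is required.

\textbf{Optimality among history-dependent samplers.}
The trace constraint has no meaning for a sampler that is not of the form \eqref{eq:surrogate}. A cost that applies to any sampler is the distance of its surrogate from $\pi$. Distortion of the target is also the reason for capping $\alpha$ in the experiments of \cite{ga}.

A \emph{slowly adapting sampler} consists of any family $(K_a,\nu_a)$ satisfying Assumption~\ref{ass:kernel} with $K_o=K$, and a process $(X_n,a_n)$ adapted to a filtration $(\gF_n)$. We require that $X_0$ is deterministic, that $X_{n+1}\sim K_{a_n}(X_n,\cdot)$ given $\gF_n$, and that
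\begin{equation}\label{eq:slow}
\dist(a_n,o)\to0\ \text{in probability},\qquad\E\,\dist(a_{n+1},a_n)^2=o(\gamma_n).
\end{equation}
The space $\mathsf A$ may be infinite-dimensional, $\nu_a$ need not be a score tilt, and $a_n$ may depend on the whole past and on extra randomness. Stochastic-approximation updates move by $O(\gamma_n)$ per step, well within \eqref{eq:slow}. The sampler of Proposition~\ref{prop:clt} belongs to this class.

Compute $\theta_n$ from $(X_n)$ as in \eqref{eq:rec}, whether or not the sampler uses it. We say that the sampler \emph{attains} $(\Sigma,\Delta)$, with $\Delta<\infty$, if $\gamma_n^{-1/2}\theta_n$ is tight, each of its subsequential weak limits $Y$ has $\E YY^\top\preceq\Sigma$, and
\[
\limsup_{n\to\infty}\gamma_n^{-1}\,\E\,\KL(\nu_{a_n}\|\pi)\le\Delta .
\]
The limits need not be Gaussian.

\begin{theorem}[Fixed weight matrices form a complete class]\label{thm:universal}
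Suppose that a slowly adapting sampler attains $(\Sigma,\Delta)$.
\begin{enumerate}[label=(\roman*)]
\item There is a fixed $M\succeq0$ with $\Sigma_M\preceq\Sigma$ and $\Delta(M)\le\Delta$.
\item If $\Delta\le\Delta(M_\star)$, then $\lambda_{\max}(S^{-1/2}\Sigma S^{-1/2})\ge c_\star$.
\item If $\Delta\le\Delta(\MF)$, then $\tr(S^{-1}\Sigma)\ge\tr(S^{-1}\Sigma_{\MF})$.
\end{enumerate}
Moreover, for $c>0$, some slowly adapting sampler attains $(cS,\Delta)$ if and only if
\begin{equation}\label{eq:frontier}
\Delta\ge\Delta_\star(c)\triangleq\frac1{8c}\sum_{i=1}^d(r_i-2\beta c)_+^2 .
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:universal}. Part (ii) shows that the optimality of $M_\star$ does not depend on the trace normalization. Part (iii) identifies a problem that the inverse Fisher matrix solves exactly: it minimizes the average whitened variance at a given distortion.

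\textbf{Online implementation.}
We estimate $U$ by batch means \cite{vats}; see \cite{atchade} for related estimators in adaptive MCMC. For $k\ge1$, split the epoch $E_k=\{2^k+1,\dots,2^{k+1}\}$ into consecutive batches $\mathcal B$ of length $\ell_k=2^{\lfloor k/4\rfloor}$. Start from any fixed $M_0=\widehat M_0\succeq0$ and proceed as follows.
\begin{enumerate}[leftmargin=1.5em]
\item At each time $n$, take one step of \eqref{eq:rec} with the tilt \eqref{eq:clip}. Set $M_{n+1}=M_n+\gamma_{n+1}(\widehat M_k-M_n)$, where $k$ is the last epoch completed by time $n$, or $k=0$ if there is none.
\item At the end of epoch $k$, form
\[
\bar S_k=2^{-k}\sum_{n\in E_k}s(X_n)s(X_n)^\top,\qquad
\bar U_k=2^{-k}\sum_{\mathcal B}\Bigl(\sum_{n\in\mathcal B}s(X_n)\Bigr)\Bigl(\sum_{n\in\mathcal B}s(X_n)\Bigr)^\top .
\]
Compute $\widehat M_k$ from \eqref{eq:mstar}, with $\max\{k^{-1},\bar S_k\}$ and $\max\{k^{-1},\bar U_k\}$ in place of $S$ and $U$.
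\end{enumerate}
This uses $O(d^2)$ memory and $O(d^2)$ extra work per step, as the full-Fisher method of \cite{ga} does, plus $O(\log n)$ eigendecompositions up to time $n$.

\begin{theorem}[Online water-filling matrix]\label{thm:online}
For this algorithm, $M_n\to M_\star$ almost surely, and all conclusions of Proposition~\ref{prop:clt} hold with $M=M_\star$. The algorithm is slowly adapting and attains $(c_\star S,\Delta_\star(c_\star))$, a point on the boundary in \eqref{eq:frontier}.
\end{theorem}

The proof is in Appendix~\ref{app:online}. The online result \cite[Theorem~3.2]{ga} reaches the covariance of $\MF$ and assumes that the Fisher estimates stay in a compact set of positive definite matrices. Here the shrinking radius in \eqref{eq:clip} makes the estimates consistent whatever the current matrix is, so no such assumption is needed.

\begin{remark}[Scope]
As in \cite[Appendix~C.1]{ga}, all comparisons keep the equilibrium kernel $K$ fixed; we do not optimize the proposal. Minimax optimality does not mean that $M_\star$ improves on $\MF$ for each individual test function. Theorem~\ref{thm:online} is proved for the clipped recursion.
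\end{remark}

\section{Examples}\label{sec:examples}

The following comparisons are exact calculations, not simulations.

\textbf{The factor $d$ is sharp.}
Let $\pi=\gN(0,S^{-1})$, so that $\pi_\eta=\gN(\eta,S^{-1})$. Run the Langevin diffusion for $\pi_\eta$ for one unit of time:
\begin{equation}\label{eq:ou}
K_\eta(x,\cdot)=\gN\bigl(\eta+e^{-S}(x-\eta),\ (I-e^{-2S})S^{-1}\bigr).
\end{equation}
Under $K_0$ the score has lag-$j$ covariance $e^{-jS}S$, so $R=\coth(S/2)$. Take $S=\diag(\sigma^{-2},1,\dots,1)$ with $\sigma\ge1$. For $\alpha$ above the threshold of Theorem~\ref{thm:main}(ii),
\[
\frac{c(\MF)}{c_\star}=\frac{d\coth(1/(2\sigma^2))}{\coth(1/(2\sigma^2))+(d-1)\coth(1/2)},
\]
which tends to $d$ as $\sigma\to\infty$. With $d=10$, $\sigma^2=100$, $\rho=1$ and $\tau=\tr S$, the gain is about $9.1$ for every $\alpha\ge6$.

\textbf{Estimating a Gaussian mean.}
For $\pi=\gN(0,S^{-1})$, $f(x)=x$ and any base kernel, $g=0$ and $\Sigma_{\mu\mu}^{(M)}=S^{-1}\Sigma_MS^{-1}$. Apply Theorem~\ref{thm:norms}(ii) with $p=1$ and $G=S^2$, for which $R_G=U_{ff}$. Above the stated threshold, the smallest limiting mean squared error is $(\tr U_{ff}^{1/2})^2/(2T)$. The inverse Fisher matrix gives $d\tr U_{ff}/(2T)$, which is larger unless $U_{ff}$ is scalar.

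\textbf{Comparison at equal distortion.}
As $\alpha\to\infty$, we have $c(\MF)\Delta(\MF)\to r_1\tr R/8$. Also $c\Delta_\star(c)\to\tr(R^2)/8$ as $c\to0$. At equal distortion, the gain of water-filling therefore tends to $r_1\tr R/\tr(R^2)$. This equals $(1+\sqrt d)/2$ when $r_2=\dots=r_d$ and $r_1=(1+\sqrt d)r_2$, which occurs in the first example for a suitable $\sigma$.

\section{Conclusion and Future Directions}

The best repulsion matrix depends on the sampler as well as the target. The Fisher matrix sets the units, and the autocorrelation matrix decides where the repulsion should go. The resulting matrix is minimax under the trace constraint, remains minimax among slowly adapting samplers with no greater distortion, and can be learned online.

\textbf{Future directions.}
For general $G$ and budgets below the threshold, Theorem~\ref{thm:norms}(ii) gives only a lower bound, and the exact minimum is left open. We have also not treated surrogates that change faster than \eqref{eq:slow} allows, or the joint choice of the proposal and the weight matrix.

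\appendix

\section{Proofs of Section \ref{sec:fixed}}\label{app:A}

\paragraph{Summary of Appendix \ref{app:A}.}
We first decompose the Markovian noise under arbitrary adaptation. We then prove Proposition~\ref{prop:clt} in a form that allows a varying matrix, and check Assumption~\ref{ass:kernel} for two kernels.

In both appendices, $\kappa$ is a finite deterministic constant that may change from line to line. We write $Y_n=O_*(y_n)$ if $\|Y_n\|_{L^N}=O(y_n)$ for every finite $N$, and define $o_*$ likewise. A sequence that is $O_*(1)$ and tends to zero in probability is $o_*(1)$.

\subsection{The score tilt and the Markovian noise}\label{app:prelim}

A Lipschitz score is known to be sub-Gaussian \cite{negrea}. Indeed, integrating the inequality $\pi(x-\eta)\ge\pi(x)\exp(-\eta^\top s(x)-\Lambda|\eta|^2/2)$ gives
\[
\phi(\eta)\triangleq\log\pi(e^{-\eta^\top s})\le\Lambda|\eta|^2/2 .
\]
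So $\phi$ is finite and smooth, and $\phi(0)=0$ forces $\pi(s)=-\nabla\phi(0)=0$. Its Hessian at zero is $S$. We have $S\succ0$, since otherwise $\pi$ would be constant along some direction. For $h\in L^2(\pi)$, Cauchy--Schwarz justifies differentiating $\pi_\eta(h)$ under the integral. Hence, for bounded $\eta$,
\begin{equation}\label{eq:taylor}
\begin{gathered}
\phi(\eta)=\tfrac12\eta^\top S\eta+O(|\eta|^3),\qquad
\pi_\eta(h)=\pi(h)-\Cov_\pi(h,s)\eta+O(|\eta|^2),\\
\KL(\pi_\eta\|\pi)=\eta^\top\nabla\phi(\eta)-\phi(\eta)=\tfrac12\eta^\top S\eta+O(|\eta|^3).
\end{gathered}
\end{equation}

The next lemma is a version of the standard decomposition of \cite{bmp,am}.

\begin{lemma}[Noise decomposition]\label{lem:noise}
Let Assumption~\ref{ass:kernel} hold. Let $(X_n,a_n)$ be adapted, with $X_0$ deterministic and $X_{n+1}\sim K_{a_n}(X_n,\cdot)$ given $\gF_n$. Let $h\in\gG$ be vector-valued.
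\begin{enumerate}[label=(\roman*)]
\item There are martingale differences $\xi_n=O_*(1)$ and adapted $u_n=O_*(1)$ such that
\begin{equation}\label{eq:dec}
h(X_{n+1})=\nu_{a_n}(h)+\xi_{n+1}+u_n-u_{n+1}+e_{n+1},\qquad|e_{n+1}|\le\dist(a_n,a_{n+1})\,O_*(1).
\end{equation}
\item For $Q_n=\E[\xi_{n+1}\xi_{n+1}^\top\mid\gF_n]$, there are martingale differences $\xi'_n=O_*(1)$ and adapted $u'_n=O_*(1)$ such that
\begin{equation}\label{eq:Q}
Q_n-U_{hh}=\xi'_n+u'_{n-1}-u'_n+\bigl(\dist(a_{n-1},o)+\dist(a_n,o)\bigr)O_*(1).
\end{equation}
\item Let $w_{n+1}=w_n+\gamma_{n+1}(h(X_{n+1})-w_n)$ with $w_0$ deterministic, and put $z_n=\gamma_n^{-1/2}(w_n+\gamma_nu_n)$. Then $w_n=O_*(1)$ and, for deterministic $\beta_n\to\beta$,
\begin{equation}\label{eq:z}
z_{n+1}=(1-\beta_n\gamma_{n+1})z_n+\gamma_{n+1}^{1/2}\bigl(\nu_{a_n}(h)+\xi_{n+1}+e_{n+1}+O_*(\gamma_n)\bigr).
\end{equation}
\end{enumerate}
\end{lemma}

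\begin{proof}
\textbf{Step 1: Tame families.}
Call a family of functions $(h_a)$ \emph{tame} if, for every $\epsilon>0$, $\sup_a[h_a]_\epsilon<\infty$ and $[h_a-h_{a'}]_\epsilon\le\kappa_\epsilon\dist(a,a')$. It suffices to check small $\epsilon$. Sums and products of tame families are tame. So is $(K_ah_a)$, by condition (b) and $K_aV^\epsilon\le(K_aV)^\epsilon\le(1+b)V^\epsilon$. The drift condition bounds $\nu_a(V)$ and $\E V(X_n)$ uniformly. Thus a tame family evaluated at $X_n$, with any random index, is $O_*(1)$, and so are its difference quotients in $a$.

\textbf{Step 2: The Poisson equation.}
Let $\zeta$ be the total variation measure of $K_a^j(x,\cdot)-\nu_a$. H\"older's inequality and (a) give
\[
\zeta(V^\epsilon)\le\zeta(V)^\epsilon\zeta(1)^{1-\epsilon}\le2\bigl(b\lambda^jV(x)\bigr)^\epsilon .
\]
So $\mathcal Z_ah=\sum_{j\ge0}(K_a^jh-\nu_a(h))$ defines an operator that is bounded for $[\cdot]_\epsilon$, $0<\epsilon\le1$, uniformly in $a$. The function $\hat h_a=\mathcal Z_ah$ satisfies $\hat h_a-K_a\hat h_a=h-\nu_a(h)$ and $\nu_a(\hat h_a)=0$.

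Put $y=(K_a-K_{a'})\hat h_{a'}$. Then $[y]_{2\epsilon}\le\kappa\,\dist(a,a')[h]_\epsilon$ and $(I-K_a)\hat h_{a'}=h-\nu_{a'}(h)-y$. Applying $\nu_a$ and $\mathcal Z_a$ to this identity gives, respectively,
\[
\nu_a(h)-\nu_{a'}(h)=\nu_a(y),\qquad\hat h_a-\hat h_{a'}=\mathcal Z_ay-(\nu_a-\nu_{a'})(\hat h_{a'}).
\]
The first yields $|(\nu_a-\nu_{a'})(h)|\le\kappa\,\dist(a,a')[h]_\epsilon$. Using this bound for $\hat h_{a'}$ in the second shows that $(\hat h_a)$ is tame.

\textbf{Step 3: Parts (i) and (ii).}
For (i), take
\[
u_n=K_{a_n}\hat h_{a_n}(X_n),\qquad\xi_{n+1}=\hat h_{a_n}(X_{n+1})-u_n,\qquad e_{n+1}=u_{n+1}-K_{a_n}\hat h_{a_n}(X_{n+1}).
\]
Then $Q_n=\mathcal Q_{a_n}(X_n)$ for the tame family $\mathcal Q_a=K_a(\hat h_a\hat h_a^\top)-(K_a\hat h_a)(K_a\hat h_a)^\top$. Summing the same decomposition along the stationary base chain, where $e_n=0$, shows that $\pi(\mathcal Q_o)=U_{hh}$. To obtain \eqref{eq:Q}, replace $\mathcal Q_{a_n}$ by $\mathcal Q_o$, apply (i) to $\mathcal Q_o\in\gG$, and replace $\nu_{a_{n-1}}(\mathcal Q_o)$ by $\pi(\mathcal Q_o)$. Each error has the stated form.

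\textbf{Step 4: Part (iii).}
The vector $w_n$ is a deterministic convex combination of $w_0,h(X_1),\dots,h(X_n)$, so it is $O_*(1)$. By \eqref{eq:dec},
\begin{align*}
w_{n+1}+\gamma_{n+1}u_{n+1}={}&(1-\gamma_{n+1})(w_n+\gamma_nu_n)+\gamma_{n+1}\bigl(\nu_{a_n}(h)+\xi_{n+1}+e_{n+1}\bigr)\\
&+(\gamma_{n+1}-\gamma_n+\gamma_n\gamma_{n+1})u_n .
\end{align*}
The last coefficient is $O(\gamma_n^2)$. Divide by $\gamma_{n+1}^{1/2}$ and use $(\gamma_n/\gamma_{n+1})^{1/2}=1+\rho/(2n)+O(n^{-2})$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:clt}}

The proposition is the constant case of the following lemma.

\begin{lemma}[Slowly varying matrices]\label{lem:varying}
Let $M_n\succeq0$ be adapted, with
\[
\|M_n\|\le\kappa\log(n+2),\qquad\|M_{n+1}-M_n\|\le\kappa\gamma_n\log(n+2),\qquad M_n-M=o_*(1)
\]
for a deterministic $M$. Then \eqref{eq:rec} with \eqref{eq:clip} satisfies \eqref{eq:slow} and all conclusions of Proposition~\ref{prop:clt}.
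\end{lemma}

\begin{proof}
\textbf{Step 1: A symmetric linear recursion.}
Apply Lemma~\ref{lem:noise} with $a_n=\eta_n$ and $h=(S^{-1/2}s,g)$, so that $w_n$ is given by \eqref{eq:w}. We have $\theta_n=O_*(1)$ and $\theta_{n+1}-\theta_n=O_*(\gamma_n)$. Projection onto a ball is $1$-Lipschitz in both the point and the radius, and the radius changes by $O(\gamma_n)$ per step. Hence $\eta_{n+1}-\eta_n$ and $e_{n+1}$ are $O_*(\gamma_n\log n)$. With $|\eta_n|\le\varrho\gamma_n^{1/3}$, this proves \eqref{eq:slow}.

Write $\eta_n=t_n\alpha M_n\theta_n$, where $t_n\in(0,1]$ and $t_n=1$ when there is no clipping. Since $\Cov_\pi(g,s)=0$, \eqref{eq:taylor} gives
\[
\pi_{\eta_n}(h)=-t_n\diag(B_{M_n},0)\,w_n+O(\gamma_n^{2/3}).
\]
Substituting this and $w_n=\gamma_n^{1/2}z_n-\gamma_nu_n$ in \eqref{eq:z}, we obtain
\begin{equation}\label{eq:linear}
z_{n+1}=(I-\gamma_{n+1}A_n)z_n+\gamma_{n+1}^{1/2}\xi_{n+1}+\gamma_{n+1}\omega_{n+1},\qquad\omega_n=o_*(1),
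\end{equation}
where $A_n=\beta_nI+t_n(\gamma_n/\gamma_{n+1})^{1/2}\diag(B_{M_n},0)$. This matrix is symmetric and $\gF_n$-measurable, with $A_n\succeq\beta_nI$ and $\|A_n\|\le\kappa\log(n+2)$. Thus $\|I-\gamma_{n+1}A_n\|\le1-\beta\gamma_{n+1}/2$ after a deterministic time.

\textbf{Step 2: Moments and almost sure convergence.}
For even $N\ge2$, Taylor's formula gives
\[
|x+v|^N\le|x|^N+N|x|^{N-2}x^\top v+\kappa\bigl(|x|^{N-2}|v|^2+|v|^N\bigr).
\]
Let $x$ be the first term in \eqref{eq:linear} and $v$ the sum of the other two. The term linear in $\xi_{n+1}$ has mean zero. By the inequalities of H\"older and Young, $y_n=\E|z_n|^N<\infty$ satisfies, for large $n$,
\[
y_{n+1}\le\bigl(1-\tfrac\beta2\gamma_{n+1}\bigr)y_n+\kappa\gamma_{n+1}\bigl(y_n^{1-1/N}+y_n^{1-2/N}+1\bigr)\le\bigl(1-\tfrac\beta4\gamma_{n+1}\bigr)y_n+\kappa\gamma_{n+1}.
\]
Hence $z_n=O_*(1)$ and $w_n=O_*(\gamma_n^{1/2})$. Markov's inequality gives $\Pr(t_n<1)=O((\gamma_n^{1/6}\log n)^N)$ for every $N$. By Borel--Cantelli, almost surely $w_n\to0$ and $t_n=1$ eventually.

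\textbf{Step 3: The CLT.}
Put $A=\diag(L_M,\beta I)$. Now $(A_n-A)z_n=o_*(1)$, so \eqref{eq:linear} holds with $A$ in place of $A_n$. Fix $n_0\ge1$ with $\gamma_{n_0}\|A\|\le1/2$, and let $\Phi_{n,j}=\prod_{i=j+1}^n(I-\gamma_iA)$. All sums below run over $n_0<j\le n$. Telescoping gives $\sum_j\gamma_j\|\Phi_{n,j}\|\le1/\beta$, and $\Phi_{n,j}\to0$ for fixed $j$. By Toeplitz's lemma,
\[
z_n=\sum_j\gamma_j^{1/2}\Phi_{n,j}\xi_j+o_*(1),\qquad\sum_j\E\bigl|\gamma_j^{1/2}\Phi_{n,j}\xi_j\bigr|^4\to0 .
\]
By the martingale CLT \cite[Corollary~3.1]{hh}, it remains to find the limit in probability of the predictable covariance.

Work in an orthonormal eigenbasis of $A$, with eigenvalues $\lambda_i$. The $(i,i')$ entry of that covariance is $\sum_jp_{n,j}(Q_{j-1})_{ii'}$, where $p_{n,j}=\gamma_j\prod_{l=j+1}^n(1-\gamma_l\lambda_i)(1-\gamma_l\lambda_{i'})$. These weights satisfy
\[
\sum_jp_{n,j}\to\frac1{\lambda_i+\lambda_{i'}},\qquad\sum_jp_{n,j}^2\le\sum_j\gamma_jp_{n,j}\to0,\qquad|p_{n,j+1}-p_{n,j}|\le\kappa\gamma_jp_{n,j}.
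\]
The first limit follows by telescoping $\sum_jp_{n,j}(\lambda_i+\lambda_{i'}-\gamma_j\lambda_i\lambda_{i'})$. Insert \eqref{eq:Q}. The weighted sum of the $\xi'$ terms vanishes in $L^2$ by orthogonality. The $u'$ terms vanish in $L^1$ after summation by parts, and the remainder vanishes by Toeplitz's lemma. The limit is therefore $(U_{hh})_{ii'}/(\lambda_i+\lambda_{i'})$. This is the solution $\Omega$ of $A\Omega+\Omega A=U_{hh}$, namely \eqref{eq:white}. Since $z_n-\gamma_n^{-1/2}w_n=o_*(1)$, the CLT follows, and Step~2 gives convergence of all moments.

\textbf{Step 4: Distortion.}
We have $\gamma_n^{-1/2}\eta_n=\alpha M\gamma_n^{-1/2}\theta_n+o_*(1)$. By \eqref{eq:taylor} and Step~3, $\gamma_n^{-1}\E\,\KL(\pi_{\eta_n}\|\pi)\to\frac{\alpha^2}2\tr(MSM\Sigma_M)=\Delta(M)$.
\end{proof}

\subsection{Kernels that satisfy Assumption \ref{ass:kernel}}

\begin{lemma}\label{lem:verify}
Let Assumption~\ref{ass:target} hold and let $f$ have polynomial growth. Assumption~\ref{ass:kernel} holds on every ball $\{|\eta|\le\varrho\}$ for
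\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item random-walk Metropolis with increments $Y\sim\gN(0,\sigma^2I)$, provided $x^\top s(x)\le-m_0|x|^2+m_1$ for some $m_0>0$ and $m_1<\infty$;
\item the kernels \eqref{eq:ou}.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $V(x)=e^{t|x|}$ with $t>0$ small, so that $s,f\in\gG$. In both cases, for $x$ in any fixed ball, $K_\eta(x,\cdot)$ dominates a positive multiple of the uniform law on that ball, uniformly in $x$ and $\eta$. Harris' theorem \cite{hm} says that a drift inequality and such a minorization on a large sublevel set of $V$ imply geometric convergence in $[\cdot]_1$, with constants depending only on those of the two conditions. So it suffices to check the drift inequality and (b).

(i) The probability of accepting an increment $y$ is $\Lambda|y|$-Lipschitz in $\eta$, and $V(x+y)\le e^{t|y|}V(x)$. This gives (b) and $K_\eta V\le\kappa V$. The log acceptance ratio is $y^\top s(x)+O(|y|^2+|y|)$, uniformly in $x$ and $\eta$. Consider any sequence of pairs $(x,\eta)$ with $|x|\to\infty$. Then $|s(x)|\to\infty$, and along a subsequence $x/|x|\to v$ and $s(x)/|s(x)|\to v'$, with $v^\top v'\le-m_0/\Lambda$. By dominated convergence,
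\[
\frac{K_\eta V(x)}{V(x)}-1\to\E\bigl[(e^{tv^\top Y}-1)\mathbf 1_{\{Y^\top v'>0\}}\bigr]\le-\frac{t\sigma m_0}{\Lambda\sqrt{2\pi}}+\kappa t^2 .
\]
The right side is negative for small $t$, which proves the uniform drift inequality.

(ii) Here $K_\eta V\le\kappa V^{\|e^{-S}\|}$ with $\|e^{-S}\|<1$, which gives the drift inequality. Differentiating the Gaussian density gives $|\nabla_\eta K_\eta h|\le\kappa[h]_\epsilon V^\epsilon$, and hence (b).
\end{proof}

\section{Proofs of Section \ref{sec:opt}}\label{app:B}

\paragraph{Summary of Appendix \ref{app:B}.}
Appendices~\ref{app:main} and~\ref{app:norms} are matrix arguments based on \eqref{eq:white}. Appendix~\ref{app:universal} proves the lower bound for slowly adapting samplers, and Appendix~\ref{app:online} analyzes the online algorithm. Note that $M\mapsto B_M$ maps $\gM$ bijectively onto $\{B\succeq0:\tr B=\alpha\tau\}$.

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

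\textbf{Step 1: The candidate.}
The function $\psi(c)=\sum_i(r_i/(2c)-\beta)_+$ is continuous. It decreases strictly from $+\infty$ to $0$ on $(0,r_1/(2\beta)]$ and vanishes afterwards. So $c_\star$ exists, is unique and is less than $r_1/(2\beta)$, and $M_\star\in\gM$. The matrix $L_{M_\star}=\max\{\beta,R/(2c_\star)\}$ commutes with $R$. Hence $\Gamma_{M_\star}=\frac12RL_{M_\star}^{-1}=\min\{c_\star,R/(2\beta)\}$ and $c(M_\star)=c_\star$.

\textbf{Step 2: The lower bound.}
Fix $M\in\gM$, and write $B=B_M$, $\Gamma=\Gamma_M$ and $c=c(M)>0$. By \eqref{eq:white},
\[
R-2\beta cI=B\Gamma+\Gamma B-2\beta(cI-\Gamma).
\]
Let $\Pi$ be the spectral projector of $R$ for the interval $(2\beta c,\infty)$. Multiplying by $\Pi$ and taking traces gives
\begin{equation}\label{eq:key}
2c\,\psi(c)=2\tr(\Pi\Gamma B)-2\beta\tr\bigl(\Pi(cI-\Gamma)\bigr)\le2c\tr B .
\end{equation}
The inequality uses $\tr(\Pi\Gamma B)\le\|\Pi\Gamma\|\tr B\le c\tr B$, valid because $B\succeq0$, together with $cI-\Gamma\succeq0$. Thus $\psi(c)\le\alpha\tau=\psi(c_\star)$, and so $c\ge c_\star$.

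\textbf{Step 3: Uniqueness.}
If $c=c_\star$, both estimates used in \eqref{eq:key} are equalities. From $\tr(\Pi(cI-\Gamma))=0$ and $cI-\Gamma\succeq0$ we get $\Pi\Gamma=\Gamma\Pi=c\Pi$. The other equality then reads $\tr(\Pi B)=\tr B$, which forces $B=\Pi B\Pi$. Compressing the Lyapunov equation by $\Pi$ gives $\Pi R\Pi=2c(\beta\Pi+B)$. Therefore $B=(R/(2c_\star)-\beta I)_+$, proving (i).

\textbf{Step 4: The gain.}
By \eqref{eq:mstar}, $T=\sum_i\max\{\beta,r_i/(2c_\star)\}\ge\tr R/(2c_\star)$. Together with (i) and $c(\MF)=dr_1/(2T)$, this proves \eqref{eq:gain}. If $c(\MF)=c_\star$, uniqueness gives $(R/(2c_\star)-\beta I)_+=(\alpha\tau/d)I$, so $R$ is scalar. If $Tr_d\ge\beta\tr R$, then $c=\tr R/(2T)$ satisfies $r_d\ge2\beta c$ and $\psi(c)=\alpha\tau$. Hence $c_\star=\tr R/(2T)$ and $\Gamma_{M_\star}=c_\star I$, which is \eqref{eq:closed}.

\textbf{Step 5: The estimator.}
Let $(Z_1,Z_2)$ be centered Gaussian with covariance \eqref{eq:white}. By \eqref{eq:w}, $\Sigma_{\mu\mu}^{(M)}$ is the covariance of $Z_2+CS^{-1/2}Z_1$. Since $\alpha\tau=\psi(c_\star)\le\tr R/(2c_\star)$, we have $\Gamma_{M_\star}=O(\alpha^{-1})$. The columns of $S^{-1/2}U_{sg}$ lie in the range of $R$, because the joint long-run covariance is positive semidefinite. On that range, $(L_{M_\star}+\beta I)^{-1}$ has norm $O(c_\star)$. So $\Xi=O(\alpha^{-1})$ too, which proves the expansion.

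For scalar $f$ with $\Var_\pi(f)\le1$, we have $CS^{-1}C^\top=\Var_\pi(f)-\Var_\pi(g)\le1$. Thus $\Var(CS^{-1/2}Z_1)\le c(M)$, and Minkowski's inequality gives ``$\le$'' in \eqref{eq:estimator}. Equality holds for $f=v^\top S^{-1/2}s$, where $v$ is a unit top eigenvector of $\Gamma_M$, because then $g=0$. \qed

\subsection{Proof of Theorem \ref{thm:norms}}\label{app:norms}

Order eigenvalues $\lambda_i$ and singular values $\sigma_i$ decreasingly. We use two classical inequalities \cite[Proposition~III.5.1 and Theorem~III.4.5]{bhatia}. The Fan--Hoffman inequality is $\lambda_i((X+X^\top)/2)\le\sigma_i(X)$. The Gel'fand--Naimark inequality is
\[
\prod_{i\in J}\sigma_i(XY)\le\prod_{i\in J}\sigma_i(X)\prod_{j=1}^{|J|}\sigma_j(Y)\qquad\text{for every }J\subseteq\{1,\dots,d\}.
\]

\textbf{Step 1: Alignment.}
Write $L=L_M$ and $\Gamma=\Gamma_M\succ0$. By Gel'fand--Naimark, the vector $(\sigma_i(L\Gamma)/l_i)_i$ is weakly log-majorized, and hence weakly majorized, by the eigenvalues of $\Gamma$. The symmetric part of $L\Gamma$ is $R/2$, so Fan--Hoffman gives $r_i/2\le\sigma_i(L\Gamma)$. Unitarily invariant norms are monotone under weak majorization of singular values \cite[Theorem~IV.2.2]{bhatia}. Every such norm $\mathsf N$ therefore satisfies
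\begin{equation}\label{eq:align}
\mathsf N\Bigl(\diag\Bigl(\frac{r_i}{2l_i}\Bigr)\Bigr)\le\mathsf N\Bigl(\diag\Bigl(\frac{\sigma_i(L\Gamma)}{l_i}\Bigr)\Bigr)\le\mathsf N(\Gamma).
\end{equation}
The left side is the norm of the covariance produced by the feasible matrix $\sum_il_iv_iv_i^\top$.

\textbf{Step 2: Schatten norms.}
The case $p=\infty$ is Theorem~\ref{thm:main}, so let $p<\infty$. A minimizer exists by compactness, and it must give equality throughout \eqref{eq:align}. Hence $\sigma_i(L\Gamma)=r_i/2$ for all $i$, and $\|L\Gamma\|_1=\frac12\tr R=\tr(L\Gamma)$. By the singular value decomposition, a matrix whose trace equals its trace norm is symmetric. So $L\Gamma=\Gamma L=R/2$, and $L$ commutes with $R$.

In a common eigenbasis, let $x_i$ be the eigenvalue of $L$ paired with $r_i$. Then $x$ minimizes the strictly convex function $\sum_i(r_i/(2x_i))^p$ subject to $x_i\ge\beta$ and $\sum_ix_i=T$. The Karush--Kuhn--Tucker conditions give $x_i=\max\{\beta,tr_i^{p/(p+1)}\}$. Since $T>d\beta$, the trace determines $t$. This proves (i).

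\textbf{Step 3: A conservation law.}
For any $M\succeq0$, multiply $L\Gamma+\Gamma L=R$ by $\Gamma^{-1}$ and take traces:
\begin{equation}\label{eq:conserve}
\tr(U\Sigma_M^{-1})=2\bigl(d\beta+\alpha\tr(SM)\bigr).
\end{equation}
For $M\in\gM$ and $H=G^{-1/2}\Sigma_MG^{-1/2}$, this says $\tr(R_GH^{-1})=2T$. Since $\frac1{2q}=\frac12+\frac1{2p}$, H\"older's inequality for Schatten norms gives
\[
(\tr R_G^q)^{1/q}=\|R_G^{1/2}\|_{2q}^2\le\|R_G^{1/2}H^{-1/2}\|_2^2\,\|H^{1/2}\|_{2p}^2=2T\|H\|_p ,
\]
which is \eqref{eq:weighted}.

\textbf{Step 4: Attainment.}
Direct calculation shows that the stated $\Sigma$ gives equality in \eqref{eq:weighted} and has $\tr(U\Sigma^{-1})=2T$. The threshold on $T$ is equivalent to $2\beta\Sigma\preceq U$. With $\Gamma=S^{-1/2}\Sigma S^{-1/2}$, put
\[
B=\int_0^\infty e^{-t\Gamma}(R-2\beta\Gamma)e^{-t\Gamma}\,dt\succeq0 .
\]
This is the unique solution of $B\Gamma+\Gamma B=R-2\beta\Gamma$. Thus $M=\alpha^{-1}S^{-1/2}BS^{-1/2}\succeq0$ solves the stated equation and has $\Sigma_M=\Sigma$. By \eqref{eq:conserve}, $\tr(SM)=\tau$. \qed

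\subsection{Proof of Theorem \ref{thm:universal}}\label{app:universal}

Put $\Gamma=S^{-1/2}\Sigma S^{-1/2}$. Steps 1--4 show that
\begin{equation}\label{eq:dual}
2\Delta\ge\mathcal J(B)\triangleq\tr(BR)-\tr\bigl((2\beta B+B^2)\Gamma\bigr)\qquad\text{for every }B\succeq0 .
\end{equation}

\textbf{Step 1: Expanding a test function.}
Apply Lemma~\ref{lem:noise} with $h=S^{-1/2}s$ and $w_n=S^{-1/2}\theta_n$, so that $U_{hh}=R$. Since $z_n-\gamma_n^{-1/2}w_n=o_*(1)$, the sequence $(z_n)$ is tight, and each of its weak limits $Z$ has $\E ZZ^\top\preceq\Gamma$.

The sequences $\gamma_n^{1/2}z_n$, $\nu_{a_n}(h)$ and $e_n$ are $O_*(1)$. They tend to zero in probability, the first by tightness and the others by \eqref{eq:slow}. So they are $o_*(1)$, and \eqref{eq:z} gives
\begin{equation}\label{eq:increment}
z_{n+1}-z_n=\gamma^{1/2}\bigl(\xi_{n+1}+o_*(1)\bigr),\qquad\gamma\triangleq\gamma_{n+1}.
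\end{equation}
Also $\E|e_{n+1}|=o(\gamma^{1/2})$, by Cauchy--Schwarz and \eqref{eq:slow}.

Let $F:\R^d\to\R$ be smooth and bounded, with compactly supported gradient, and put $H_n=\nabla^2F(z_n)$. Expand $F(z_{n+1})$ about $z_n$. Use \eqref{eq:z} in the linear term, where $\xi_{n+1}$ has conditional mean zero, and \eqref{eq:increment} in the higher-order terms. This gives
\begin{equation}\label{eq:expand}
\E F(z_{n+1})-\E F(z_n)=\gamma\,\E\Bigl[\tfrac12\tr(H_nQ_n)-\beta z_n^\top\nabla F(z_n)\Bigr]+\gamma^{1/2}\,\E\bigl[\nabla F(z_n)^\top\nu_{a_n}(h)\bigr]+o(\gamma).
\end{equation}

\textbf{Step 2: The entropy cost of the drift.}
For every $v\in\R^d$ and $a\in\mathsf A$, the Gibbs variational inequality gives
\[
-v^\top\nu_a(h)\le\KL(\nu_a\|\pi)+\log\pi(e^{-v^\top h})=\KL(\nu_a\|\pi)+\phi(S^{-1/2}v).
\]
Apply it pathwise with $a=a_n$ and $v=\gamma^{1/2}\nabla F(z_n)$, for which $|v|\le\kappa\gamma^{1/2}$. By \eqref{eq:taylor} and the bound on the distortion,
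\begin{equation}\label{eq:gibbs}
\gamma^{1/2}\,\E\bigl[\nabla F(z_n)^\top\nu_{a_n}(h)\bigr]\ge-\gamma\Delta-\tfrac\gamma2\,\E|\nabla F(z_n)|^2-o(\gamma).
\end{equation}

\textbf{Step 3: Averaging the noise.}
The matrices $H_n$ are bounded, and $H_n-H_{n-1}=o_*(1)$ by \eqref{eq:increment}. Insert \eqref{eq:Q} in $\E\tr(H_n(Q_n-R))$, and replace $H_n$ by $H_{n-1}$ in the terms containing $\xi'_n$ and $u'_{n-1}$. Since $\E\tr(H_{n-1}\xi'_n)=0$,
\[
\E\tr\bigl(H_n(Q_n-R)\bigr)=y_{n-1}-y_n+o(1),\qquad y_n\triangleq\E\tr(H_nu'_n)=O(1).
\]
Define the bounded continuous function
\[
\mathcal HF(z)=\tfrac12\tr\bigl(R\,\nabla^2F(z)\bigr)-\beta z^\top\nabla F(z)-\tfrac12|\nabla F(z)|^2 .
\]
Combining \eqref{eq:expand} and \eqref{eq:gibbs} now gives
\[
\E F(z_{n+1})-\E F(z_n)\ge\gamma_{n+1}\bigl\{\E\,\mathcal HF(z_n)-\Delta+\tfrac12(y_{n-1}-y_n)-o(1)\bigr\}.
\]
The partial sums of the left side are bounded. So are those of $\gamma_{n+1}(y_{n-1}-y_n)$, by summation by parts. As $\sum_n\gamma_n=\infty$, it follows that $\liminf_n\E\,\mathcal HF(z_n)\le\Delta$. By tightness, there is a weak limit $Z$, which may depend on $F$, such that
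\begin{equation}\label{eq:limit}
\E\,\mathcal HF(Z)\le\Delta,\qquad\E ZZ^\top\preceq\Gamma .
\end{equation}

\textbf{Step 4: Quadratic test functions.}
Let $B\succ0$. Choose a smooth $\chi$ with $0\le\chi'\le1$, $\chi'=1$ on $[0,1]$ and $\chi'=0$ on $[2,\infty)$. Put $F_N(z)=N\chi(z^\top Bz/(2N))$. Its gradient has compact support and equals $Bz$ times a number in $[0,1]$. Its Hessian is bounded uniformly in $N$ and equals $B$ on $\{z^\top Bz\le2N\}$. Hence, with $\kappa$ independent of $N$,
\[
\mathcal HF_N(z)\ge\tfrac12\tr(BR)-\kappa|z|^2/N-\beta z^\top Bz-\tfrac12z^\top B^2z .
\]
By \eqref{eq:limit}, $\Delta\ge\frac12\mathcal J(B)-\kappa\tr\Gamma/N$. Letting $N\to\infty$ proves \eqref{eq:dual} for $B\succ0$, and continuity extends it to $B\succeq0$.

\textbf{Step 5: A dominating matrix.}
If $\Gamma v=0$ for some $v\ne0$, then $\mathcal J(tvv^\top)=t\,v^\top Rv\to\infty$ as $t\to\infty$, contradicting \eqref{eq:dual}. So $\Gamma\succ0$, and $\mathcal J$ attains its maximum over the positive semidefinite cone at some $B$. Its gradient there is
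\[
W=R-2\beta\Gamma-B\Gamma-\Gamma B .
\]
The perturbations $B+tvv^\top$, $t\downarrow0$, show that $W\preceq0$. Rescaling $B$ shows that $\tr(WB)=0$. Choose $M\succeq0$ with $B_M=B$. Then
\[
L_M(\Gamma-\Gamma_M)+(\Gamma-\Gamma_M)L_M=-W,\qquad\text{so}\qquad\Gamma-\Gamma_M=\int_0^\infty e^{-tL_M}(-W)e^{-tL_M}\,dt\succeq0 .
\]
Furthermore, $2\Delta\ge\mathcal J(B)=\tr(WB)+\tr(B^2\Gamma)\ge\tr(B^2\Gamma_M)=2\Delta(M)$. This proves (i).

\textbf{Step 6: The trade-off curve.}
Let $B_c=(R/(2c)-\beta I)_+$. If $\Sigma=cS$, then \eqref{eq:dual} with $B=B_c$ gives $2\Delta\ge c\tr(B_c^2)=2\Delta_\star(c)$. Conversely, the matrix $M$ with $B_M=B_c$ has $\Gamma_M=\min\{c,R/(2\beta)\}\preceq cI$, and $\Gamma_M$ equals $c$ on the range of $B_c$. Hence $\Delta(M)=\Delta_\star(c)$, and Lemma~\ref{lem:varying} shows that $(cS,\Delta_\star(c))$ is attained. This proves \eqref{eq:frontier}.

For (ii), put $c=\lambda_{\max}(\Gamma)>0$. The sampler also attains $(cS,\Delta)$, so $\Delta_\star(c)\le\Delta\le\Delta(M_\star)=\Delta_\star(c_\star)$. The function $\Delta_\star$ is strictly decreasing on $(0,r_1/(2\beta)]$, which contains $c_\star$. Thus $c\ge c_\star$.

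For (iii), put $t=\alpha\tau/d$. We have $2\Delta(\MF)=t^2\tr\Gamma_{\MF}$ and $\tr R=2(\beta+t)\tr\Gamma_{\MF}$. Taking $B=tI$ in \eqref{eq:dual} gives
\[
(2\beta t+t^2)\tr\Gamma\ge t\tr R-2\Delta(\MF)=(2\beta t+t^2)\tr\Gamma_{\MF},
\]
as required. \qed

\subsection{Proof of Theorem \ref{thm:online}}\label{app:online}

\textbf{Step 1: The Fisher estimate.}
Since $\rho>1/2$, \eqref{eq:clip} gives $|\eta_n|\le\kappa2^{-k/6}$ for all $n\ge2^k-1$, whatever the matrices $M_n$ are. Apply \eqref{eq:dec} to $h=ss^\top$ and average over $E_k$. The martingale and boundary terms are $O(2^{-k/2})$ in $L^2$. The terms $\pi_{\eta_n}(h)-S$ and $e_n$ are $O_*(2^{-k/6})$. Thus $\E\|\bar S_k-S\|=O(2^{-k/6})$.

\textbf{Step 2: The batch-means estimate.}
Now apply Lemma~\ref{lem:noise} to $h=s$. For a batch $\mathcal B$ of $E_k$, let $W_{\mathcal B}=\ell_k^{-1/2}\sum_{n\in\mathcal B}\xi_n$, which is $O_*(1)$ by Burkholder's inequality. Uniformly over batches, \eqref{eq:dec} gives
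\[
\ell_k^{-1/2}\sum_{n\in\mathcal B}s(X_n)=W_{\mathcal B}+O_*\bigl(\ell_k^{-1/2}+\ell_k^{1/2}2^{-k/6}\bigr)=W_{\mathcal B}+O_*(2^{-k/24}).
\]
So $\bar U_k$ differs from the average of the matrices $W_{\mathcal B}W_{\mathcal B}^\top$ by $O_*(2^{-k/24})$.

The matrices $W_{\mathcal B}W_{\mathcal B}^\top-\ell_k^{-1}\sum_{n\in\mathcal B}Q_{n-1}$ are martingale differences in the batch index and are bounded in $L^2$. There are at least $2^{3k/4}$ batches, so their average is $O(2^{-3k/8})$ in $L^2$. Finally, \eqref{eq:Q} gives $2^{-k}\sum_{n\in E_k}Q_{n-1}=U+O(2^{-k/6})$ in $L^2$. With Step~1,
\begin{equation}\label{eq:rate}
\E\|\bar S_k-S\|+\E\|\bar U_k-U\|=O(2^{-k/24}).
\end{equation}
This is summable, so $(\bar S_k,\bar U_k)\to(S,U)$ almost surely.

\textbf{Step 3: Convergence of the matrix.}
The function $\psi$ of Appendix~\ref{app:main} is jointly continuous in $(c,R)$ and strictly decreasing in $c$ near $c_\star$. Hence $c_\star$ and $M_\star$ depend continuously on the positive definite pair $(S,U)$. The eigenvalue floor changes each estimate by at most $1/k$, so $\widehat M_k\to M_\star$ almost surely. The matrix $M_n$ is a deterministic convex combination of the $\widehat M_k$, in which the weight of each fixed $k$ tends to zero. Thus $M_n\to M_\star$ almost surely.

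\textbf{Step 4: The CLT.}
For $k\ge1$, the trace constraint gives
\[
\|\widehat M_k\|\le\tr\widehat M_k\le\frac{\tau}{\max\{k^{-1},\lambda_{\min}(\bar S_k)\}}\le\tau k .
\]
Only epochs $k\le\log_2n$ are completed by time $n$. Hence $\|M_n\|\le\kappa\log(n+2)$ and $\|M_{n+1}-M_n\|\le\kappa\gamma_n\log(n+2)$. By \eqref{eq:rate}, $\|\widehat M_k\|\le2\tau/\lambda_{\min}(S)$ outside an event of probability $O(2^{-k/24})$, on which it is at most $\tau k$. So $\widehat M_k=O_*(1)$ and $M_n=O_*(1)$, and Step~3 gives $M_n-M_\star=o_*(1)$.

Lemma~\ref{lem:varying} now applies with $M=M_\star$. Since $\Sigma_{M_\star}\preceq c_\star S$ and $\Delta(M_\star)=\Delta_\star(c_\star)$, the algorithm attains $(c_\star S,\Delta_\star(c_\star))$. \qed

\end{document}
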